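# The Best Kronecker Product Bound over All Valid LMIs Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anstreicher strengthens semidefinite relaxations of quadratic problems by linearizing the Kronecker product of two linear matrix inequalities (LMIs). We study the best bound obtainable when every LMI valid on the feasible set may be used, measuring gaps relative to the range of the objective. For compact convex sets in $\mathbb R^n$ the worst-case gap is of order $\sqrt n$. Our main result concerns an explicit sequence of polytopes with superpolynomially many facets. Let $\delta_n\to0$ be any computable sequence of nonnegative rationals. No algorithm distinguishes instances that a single Kronecker cut solves exactly from instances on which all Kronecker constraints together leave a gap of at least $n^{\delta_n}$. Moreover, for every computable $f$ there are instances of the first kind on which all LMIs of order at most $f(n)$ leave a gap of at least $n^{\delta_n}$. The proof uses MIP\* = RE. We also give elementary examples on the $\ell_1$ ball in $\mathbb R^8$ that require LMIs of arbitrarily large order.

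**Keywords:** semidefinite programming, nonconvex quadratic programming, Kronecker product constraints, undecidability.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26, 03D35.

## 1 Introduction

Let $F\subset\mathbb R^n$ be compact and convex. An affine function $G$ from $\mathbb R^n$ to the real symmetric $m\times m$ matrices is a *valid LMI of order $m$* if $G(x)\succeq0$ on $F$. For a quadratic function $q$, we write $q[x,X]$ for the result of substituting $X_{ij}$ for each product $x_ix_j$. The *Kronecker product constraint* of Anstreicher [1] for valid LMIs $G,H$ is $(G\otimes H)[x,X]\succeq0$.

Let $\mathcal K_m$ be the set of $(x,X)$ that satisfy $X\succeq xx^T$ and the Kronecker product constraints for all pairs of valid LMIs of order at most $m$. Put $\mathcal K_\infty=\bigcap_m\mathcal K_m$. These sets have a simple description by cuts, in terms of $A\bullet B=\operatorname{tr}(AB^T)$.

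**Proposition 1.** *A pair with $X\succeq xx^T$ lies in $\mathcal K_m$ if and only if $(G\bullet H)[x,X]\ge0$ for all valid $G,H$ of a common order at most $m$. It suffices to test $G,H$ that are positive definite on $F$.*

*Proof.* Padding with zeros makes the orders equal. If $b$ stacks the columns of a square matrix $B$, then $b^T(G\otimes H)b=G\bullet(B^THB)$. The LMI $B^THB$ is valid, and $B=I$ gives $G\bullet H$. For the last claim, add $\varepsilon I$ to both LMIs and let $\varepsilon\to0$. □

Consider minimizing $v(x)=x^TQx+c^Tx+c_0$ over $F$, where the extreme values of $v$ on $F$ are $v_{\min}<v_{\max}$. Define the bound and the relative gap

$$z_m=\min_{(x,X)\in\mathcal K_m}v[x,X],\qquad \gamma_m=\frac{v_{\min}-z_m}{v_{\max}-v_{\min}}.$$

We call $v$ *closable* if $v-v_{\min}=G\bullet H$ for some valid $G,H$. In this case one cut from one Kronecker product constraint gives the exact optimal value, and $\gamma_\infty=0$.

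**Example 1.** The set $\mathcal K_1$ is given by $X\succeq xx^T$ and all constraints of the Reformulation-Linearization Technique (RLT) [13]. It is compact, and taking $H=1$ shows that its points have $x\in F$.

**Example 2.** The choice of LMI matters. Let $J_1,\dots,J_n$ be real symmetric matrices of order $2^n$ with $J_i^2=I$ and $J_iJ_j=-J_jJ_i$ for $i\ne j$, as used by Tsirelson [17]. If $h:\mathbb R^n\to\mathbb R^n$ is affine and $\|h(x)\|\le1$ on $F$, then the LMIs $I\pm\sum_ih_i(x)J_i$ are valid. Their inner product is $2^n(1-\|h(x)\|^2)$, so

$$\|h\|^2[x,X]\le1\quad\text{on }\mathcal K_{2^n}.\tag{1}$$

For the unit ball this gives $\operatorname{tr}X\le1$. The representation used in [1] is instead $I+\sum_ix_iE_i$, where $E_i=e_ie_{n+1}^T+e_{n+1}e_i^T$. Since $\sum_iE_i\otimes E_i$ has spectral norm $\sqrt n$, the product of that LMI with itself admits the point $(0,I/\sqrt n)$, whose trace is $\sqrt n$.

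**Example 3.** For $k\ge2$ let $n=2k^2+1$ and write $x=(w,y,\theta)$, where $w=(w_{sa})$, $y=(y_{tb})$, and all indices range over $[k]=\{1,\dots,k\}$. Let $F_k$ be the polytope

$$\sum_aw_{sa}=0\ \ (s\in[k]),\qquad \sum_s\max_a(-w_{sa})\le1,\qquad \sum_t\max_b|y_{tb}|\le\theta\le1.$$

Let $V_k$ be the set of functions

$$v(x)=2\theta+c^Ty+w^TCy\tag{2}$$

such that $0\le v\le4$ on $F_k$ and all entries of $c$ and $C$ are multiples of $1/(2k^5)$ in $[-1,1]$. Each $v\in V_k$ has $v_{\min}=0$ and $2\le v_{\max}\le4$. The finite set $V_k$ can be listed, because (2) is bilinear on a product of two polytopes and so attains its extreme values at vertices.

Example 2 suggests improving the method of [1] by searching for better LMIs. Our main result limits every such search.

**Theorem 1.** *Let $(\delta_n)$ be a computable sequence of nonnegative rationals tending to zero. Consider the instances $(F_k,v)$ with $v\in V_k$ and $n=2k^2+1$.*

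*(a) No algorithm accepts every instance with $\gamma_\infty\ge n^{\delta_n}$ and accepts no closable instance. This holds even if the algorithm may run forever on inputs that it does not accept.*

*(b) For every computable function $f$ from the positive integers to themselves, there are infinitely many $k$ for which some closable $v\in V_k$ has $\gamma_{f(n)}\ge n^{\delta_n}$.*

In particular, $z_\infty$ cannot be computed to within any fixed multiple of the range of the objective. This is a limitation of the method, since the optimal value of every instance is known to be zero.

## 2 Ellipsoid constraints

In this section we determine the order of the worst-case gap. Earlier comparisons concern particular Kronecker product constraints. Kılınç-Karzan and Sun [8] show that a lifted relaxation dominates them for intersections of balls. Burer and Anstreicher [3] show that for two ellipsoids they are dominated by the Lorentz separable cone, which has a semidefinite description due to Hildebrand [6].

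We begin by comparing all Kronecker product constraints with those in (1). Let $\mathcal E$ be the set of $(x,X)$ with $X\succeq xx^T$ and $P\bullet X\le1$ for every $P\succeq0$ whose quadratic form is at most 1 on $F$. By (1), $\mathcal K_{2^n}\subset\mathcal E$. The next lemma is related to the Paulsen–Pisier description of maps from minimal to maximal operator spaces by Hilbert space factorizations [12, Chapter 3].

**Lemma 1.** *Suppose that $F=-F$ and $(x,X)\in\mathcal E$. Then $\frac23(x,X)\in\mathcal K_\infty$. If $x=0$, then $(x,X)\in\mathcal K_\infty$.*

*Proof.* Let $q=G\bullet H$ with $G,H$ positive definite on $F$. Write

$$G(x)=G_0^{1/2}(I+A(x))G_0^{1/2},\qquad H(x)=H_0^{1/2}(I+B(x))H_0^{1/2},$$

with $A,B$ linear. By symmetry, $A(x)$ and $B(x)$ have spectral norm at most 1 on $F$. Put $\Psi=G_0^{1/2}H_0^{1/2}$, $a=A\Psi$ and $b=\Psi B$. Then $q=(\Psi+a)\bullet(\Psi+b)$, so in the Frobenius norm

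$$2q=\|\Psi+a+b\|^2+\|\Psi\|^2-\|a\|^2-\|b\|^2.$$

The forms $\|a\|^2$ and $\|b\|^2$ are at most $\|\Psi\|^2=q(0)$ on $F$, so their linearizations obey the same bound on $\mathcal E$. The linearization of the first term is nonnegative, and is at least $q(0)$ when $x=0$. Thus $q[x,X]\ge-q(0)/2$, and $q[x,X]\ge0$ when $x=0$. Finally, $q[\frac23x,\frac23X]=\frac23q[x,X]+\frac13q(0)$ and $\frac23X\succeq\frac49xx^T$. □

The constant is sharp. On $[-1,1]^2$, the point with $x_1=x_2=X_{12}=-\frac12$ and $X_{11}=X_{22}=1$ lies in $\mathcal E$. Any multiple of it larger than $\frac23$ violates the RLT constraint from $(1+x_1)(1+x_2)\ge0$.

Lemma 1 also implies that closable instances on centrally symmetric sets have $\gamma_{2^n}\le\frac12$. The asymmetry of $F_k$ is therefore necessary for Theorem 1(b).

**Theorem 2.** *Every instance in $\mathbb R^n$ has $\gamma_\infty\le\gamma_{2^n}\le2\sqrt n+1$. If $n\ge2$ is a power of two, some instance on the $\ell_1$ ball has $\gamma_\infty\ge\sqrt n/4-1/2$.*

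*Proof.* The RLT constraints confine the range of $X-xx^T$ to the directions of the affine hull of $F$, so we may assume that $F$ has interior. Let $\rho=v_{\max}-v_{\min}$ and $D=(F-F)/2$. For $d=(x-x')/2$ with $x,x'\in F$,

$$d^TQd=\tfrac12v(x)+\tfrac12v(x')-v\big(\tfrac{x+x'}2\big)\in[-\rho,\rho].$$

Polarization gives $|d^TQd'|\le2\rho$ for $d,d'\in D$. By John's theorem, we may choose coordinates in which $D$ contains the unit ball and lies in the ball of radius $\sqrt n$. Then $\|Qd\|\le2\rho$ on $D$. Hence $Q_-=\frac12((Q^2)^{1/2}-Q)\succeq0$ satisfies $d^TQ_-d\le(\sqrt n+\frac12)\rho$ on $D$.

The set $Q_-^{1/2}F$ thus has squared diameter at most $(4\sqrt n+2)\rho$. By Jung's theorem it lies in a ball of squared radius $(2\sqrt n+1)\rho$. On $\mathcal K_{2^n}$, inequality (1) now gives $Q_-\bullet(X-xx^T)\le(2\sqrt n+1)\rho$, and so

$$v[x,X]=v(x)+Q\bullet(X-xx^T)\ge v_{\min}-(2\sqrt n+1)\rho.$$

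For the lower bound let $v=x^TUx$, where $U$ is the symmetric Sylvester–Hadamard matrix. Its range on the $\ell_1$ ball is $[-1,1]$. The matrix $X=(I-U/\sqrt n)/(2n)$ satisfies $0\preceq X\preceq I/n$. Every $P$ in the definition of $\mathcal E$ has $P_{ii}\le1$, so $(0,X)\in\mathcal E$. Lemma 1 gives $z_\infty\le U\bullet X=-\sqrt n/2$. □

## 3 Constraints from games

In this section we relate valid LMIs for $F_k$ to two-player games. Inner products of positive semidefinite matrices subject to linear relations are known to describe quantum correlations [14], and exact membership problems for such correlations are undecidable [15, 18]. Reductions from classical games to quadratic programming appear in [2]. For Theorem 1 we need a gap much larger than the range of the objective. It must also persist in the presence of $X\succeq xx^T$ and of LMIs that involve both players' variables.

A *projection game* $\Gamma$ consists of finite question sets $\mathcal S,\mathcal T$, finite answer sets $\mathcal A,\mathcal B$, a rational distribution $\mu$ on $\mathcal S\times\mathcal T$, and partial maps $\pi_{st}:\mathcal A\to\mathcal B$. A *strategy of order $m$* consists of real $m\times m$ matrices $R_{sa}\succeq0$ and $N_{tb}\succeq0$ with

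$$\sum_aR_{sa}=R\ \text{ for all }s,\qquad\operatorname{tr}R=1,\qquad\sum_bN_{tb}=I\ \text{ for all }t.$$

Its value is

$$\sum_{s,t}\mu(s,t)\sum_aR_{sa}\bullet N_{t,\pi_{st}(a)},\tag{3}$$

where terms with $\pi_{st}(a)$ undefined are omitted. Let $\omega_m(\Gamma)$ be the maximum value, which is nondecreasing in $m$, and let $\omega_\infty=\sup_m\omega_m$. If $\operatorname{tr}R$ is arbitrary and only $\sum_bN_{tb}\preceq I$ holds, then (3) is at most $\omega_m(\Gamma)\operatorname{tr}R$.

The number $\omega_\infty$ is the usual finite-dimensional entangled value. The $R_{sa}$ are the second player's unnormalized states after the first player measures, and complex matrices are replaced by real ones of twice the order. We write $\Gamma^r$ for the projection game in which $r$ independent copies of $\Gamma$ must all be won.

**Proposition 2** ([7] and [4]). *There is an algorithm that maps a Turing machine $M$ to a projection game $\Gamma_M$ such that, for all $r\ge1$, $\omega_\infty(\Gamma_M^r)=1$ if $M$ halts and $\omega_\infty(\Gamma_M^r)\le4^{-r}$ otherwise.*

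This combines three known results. The MIP\* = RE theorem [7] gives a game that has a perfect oracularizable strategy if $M$ halts, and value at most $1/2$ otherwise. Its projection version has value 1 or at most $\sqrt3/2$, respectively [16, Lemmas 2.6 and 2.7]. Finally, projection games satisfy $\omega_\infty(\Gamma^r)\le(1-\kappa(1-\omega_\infty(\Gamma))^{\kappa'})^{r/2}$ for absolute constants $\kappa,\kappa'>0$ [4]. A fixed number of initial repetitions gives the rate $4^{-r}$.

We first put games in a standard form. Suppose that $\mathcal S,\mathcal T,\mathcal B\subset[k]$. Given maps $\phi_s:[k]\to\mathcal A$, let $\Gamma_\phi$ be the game with all four sets equal to $[k]$, distribution $\mu$, and maps $\pi_{st}\circ\phi_s$. A strategy for it is *balanced* if $\operatorname{tr}R_{sa}=1/k$ for all $s,a$.

**Lemma 2.** *For every $\phi$ and $m$, $\omega_m(\Gamma_\phi)\le\omega_m(\Gamma)$. If $\omega_\infty(\Gamma)=1$ and $k\ge8|\mathcal A|$, then some $\Gamma_\phi$ has a balanced strategy of value at least $3/4$.*

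*Proof.* For the first claim, add the matrices $R_{si}$ over each fiber of $\phi_s$ and discard the $N_{tb}$ with $b\notin\mathcal B$.

For the second, take a strategy of value at least $7/8$. For each $s$, partition $[0,1]$ into intervals $L_a$ of length $\operatorname{tr}R_{sa}$, and also into $k$ equal intervals $I_i$. Omitting the $L_a$ of length zero, set

$$R'_{si}=\sum_a\frac{|I_i\cap L_a|}{|L_a|}R_{sa},$$

and let $\phi_s(i)$ be any $a$ with $|I_i\cap L_a|>0$. These matrices have trace $1/k$ and sum to $R$. The contribution of $I_i$ to the value is unchanged unless $I_i$ overlaps two of the $L_a$. There are fewer than $|\mathcal A|$ such intervals, and each loses at most $1/k$, so the total loss is at most $1/8$.

Complete the strategy with $R'_{si}=R/k$ for $s\notin\mathcal S$, with $N_{tb}=0$ for $b\notin\mathcal B$, and with any admissible $N_{tb}$ for $t\notin\mathcal T$. □

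Now let $\Gamma$ have all four sets equal to $[k]$, and let $\lambda>0$. We construct a point of the lifted space from $\Gamma$.

Put $x^0=(0,0,1)\in F_k$. Let $u_{sa}\in\mathbb R^n$ have $w_{sa}=k-1$, $w_{sa'}=-1$ for $a'\ne a$, and all other coordinates zero. Let $e_{tb}$ be the unit vector of the coordinate $y_{tb}$. For all choices of signs,

$$\sum_au_{sa}=0,\qquad x^0+u_{sa}\in F_k,\qquad x^0+\sum_b\pm e_{tb}\in F_k.\tag{4}$$

Draw $(s,t)$ from $\mu$ and, independently, $a$ uniformly from $[k]$. Define random vectors $u=u_{sa}$ and $e=e_{t,\pi_{st}(a)}$, with $e=0$ if $\pi_{st}(a)$ is undefined. Let $\nu_t=\max_b\operatorname{Prob}(e=e_{tb})$. If the first player answers uniformly and the second gives a maximizing $b$, they win with probability $\sum_t\nu_t$. Hence

$$\sum_t\nu_t\le\omega_1(\Gamma).\tag{5}$$

Define

$$W=\mathbb E[uu^T]-\lambda\,\mathbb E[ue^T+eu^T]+\lambda^2\sum_{t,b}\nu_te_{tb}e_{tb}^T,\qquad X(\Gamma,\lambda)=x^0(x^0)^T+\tfrac16W.$$

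Then $W\succeq\mathbb E[(u-\lambda e)(u-\lambda e)^T]\succeq0$.

**Lemma 3.** *Let $1\le m\le\infty$. If $\omega_m(\Gamma)\le\lambda^{-2}$, then $(x^0,X(\Gamma,\lambda))\in\mathcal K_m$ for the polytope $F_k$.*

*Proof.* Let $G,H$ have a common order at most $m$ and be positive definite on $F_k$. Denote their linear parts by $G',H'$. Put $G_0=G(x^0)$, $H_0=H(x^0)$ and $\sigma=G_0\bullet H_0$. Then

$$(G\bullet H)[x^0,X(\Gamma,\lambda)]=\sigma+\tfrac16\big(T_1+\lambda^2T_2-\lambda T_3-\lambda T_4\big),\tag{6}$$

where

$$\begin{aligned}T_1&=\mathbb E\,G'(u)\bullet H'(u),&T_2&=\sum_{t,b}\nu_t\,G'(e_{tb})\bullet H'(e_{tb}),\\ T_3&=\mathbb E\,G'(u)\bullet H'(e),&T_4&=\mathbb E\,H'(u)\bullet G'(e).\end{aligned}$$

If a random vector $d$ has mean zero and $x^0+d\in F_k$, then

$$0\le\mathbb E\,G(x^0+d)\bullet H(x^0+d)=\sigma+\mathbb E\,G'(d)\bullet H'(d).$$

Taking $d=u$ gives $T_1\ge-\sigma$. Taking $d=\sum_b\pm e_{tb}$ with independent uniform signs, and then using (5), gives $\lambda^2T_2\ge-\sigma$.

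To bound $T_3$ we build a strategy from squared coefficients, as is done in long-code decoding [11, 16]. Put $Z_{tb}=H_0^{-1/2}H'(e_{tb})H_0^{-1/2}$. By (4), $-I\preceq\sum_b\pm Z_{tb}\preceq I$ for all signs. Squaring and averaging over the signs gives $\sum_bZ_{tb}^2\preceq I$.

Suppose that $R_{sa}\succeq0$ and $\sum_aR_{sa}=H_0^{1/2}G_0H_0^{1/2}$ for all $s$. This common sum has trace $\sigma$. The Cauchy–Schwarz inequality, applied to the matrices $R_{sa}^{1/2}$ and $Z_{t,\pi_{st}(a)}R_{sa}^{1/2}$, gives

$$\Big|\sum_{s,t,a}\mu(s,t)\,R_{sa}\bullet Z_{t,\pi_{st}(a)}\Big|^2\le\sigma\sum_{s,t,a}\mu(s,t)\,R_{sa}\bullet Z_{t,\pi_{st}(a)}^2\le\sigma^2\omega_m(\Gamma)\le\frac{\sigma^2}{\lambda^2}.$$

By (4), this applies to both of the families

$$R_{sa}=\tfrac1kH_0^{1/2}G(x^0+u_{sa})H_0^{1/2}\qquad\text{and}\qquad R_{sa}=\tfrac1kH_0^{1/2}G_0H_0^{1/2}.$$

The two resulting sums are $\mathbb E\,G(x^0+u)\bullet H'(e)$ and $\mathbb E\,G_0\bullet H'(e)$. Their difference is $T_3$, so $\lambda|T_3|\le2\sigma$. Exchanging $G$ and $H$ gives $\lambda|T_4|\le2\sigma$. Therefore (6) is at least $\sigma-\frac16(1+1+2+2)\sigma=0$. □

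In the other direction, a good strategy yields a cut that this point violates by a large amount.

**Lemma 4.** *Suppose that $\Gamma$ has a balanced strategy of value at least $3/4$ and that $\omega_1(\Gamma)\le1/8$. Then some closable $v\in V_k$ satisfies*

$$v[x^0,X(\Gamma,\lambda)]\le2-\lambda/12.\tag{7}$$

*Proof.* Using the strategy, define

$$G(x)=R+\sum_{s,a}w_{sa}(R_{sa}-R/k),\qquad H(x)=\theta I+\sum_{t,b}y_{tb}N_{tb}.$$

On $F_k$ we have

$$G(x)=R+\sum_{s,a}w_{sa}R_{sa}\succeq\Big(1-\sum_s\max_a(-w_{sa})\Big)R\succeq0,\qquad0\preceq H(x)\preceq2\theta I.$$

Since the strategy is balanced, $\operatorname{tr}G(x)=1$ identically. Thus $0\le G\bullet H\le2$ on $F_k$, and $G\bullet H=\theta+\bar c^Ty+w^T\bar Cy$, where

$$\bar c_{tb}=R\bullet N_{tb},\qquad\bar C_{sa,tb}=(R_{sa}-R/k)\bullet N_{tb}.$$

These entries lie in $[-1,1]$. Round them to the nearest multiples of $1/(2k^5)$ to obtain $c,C$, and define $v$ by (2).

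Indexing $w$ and $y$ by single indices, we have

$$v-G\bullet H=\theta+\sum_j\eta_jy_j+\sum_{i,j}\eta_{ij}w_iy_j,\qquad\sum_j|\eta_j|+k\sum_{i,j}|\eta_{ij}|\le\frac{k^2+k^5}{2k^5}\le1.$$

On $F_k$ we have $|w_i|\le k$ and $|y_j|\le\theta$, so this difference lies in $[0,2]$ and $v\in V_k$. The difference is also a nonnegative combination of $\theta$, the functions $\theta\pm y_j$, and the functions

$$k\theta\pm w_iy_j=\tfrac12(k+w_i)(\theta\pm y_j)+\tfrac12(k-w_i)(\theta\mp y_j).$$

It is therefore a sum of products of valid linear inequalities. Appending the factors to $G$ and $H$ as diagonal entries shows that $v$ is closable.

Identify $u$ with its $w$ part and $e$ with its $y$ part. Then

$$v[x^0,X(\Gamma,\lambda)]=2-\tfrac\lambda6\,\mathbb E[u^TCe].$$

Since $u_{sa}^T\bar Ce_{tb}=(kR_{sa}-R)\bullet N_{tb}$, the number $\mathbb E[u^T\bar Ce]$ is the value of the given strategy minus that of the order-one strategy $(1/k,\ R\bullet N_{tb})$. It is thus at least $5/8$. As $\|u\|_1\le2k$, rounding changes it by at most $k^{-4}\le1/8$. Hence $\mathbb E[u^TCe]\ge1/2$, which proves (7). □

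## 4 Computability results

We now combine the preceding lemmas. A good strategy for $\Gamma_M$ cannot be computed from $M$, so the reduction examines every objective in $V_k$ that such a strategy might produce.

*Proof of Theorem 1.* Fix an integer $k_0$. Given $M$, let $\ell\ge2$ bound the sizes of the four sets of $\Gamma_M$. For $r\ge1$ put $k=8\ell^r$, $n=2k^2+1$ and $\lambda=2^r$. Find the least $r$ with

$$k\ge k_0,\qquad\lambda/48-1/2\ge n^{\delta_n}.$$

The search terminates because $n^{\delta_n}=2^{o(r)}$. Note that $\lambda\ge72$.

Let $\Gamma=\Gamma_M^r$, and let $\mathcal L(M)$ be the set of $v\in V_k$ such that

$$v[x^0,X(\Gamma_\phi,\lambda)]\le2-\lambda/12\quad\text{for some }\phi.$$

All data are rational and there are finitely many $v$ and $\phi$, so $\mathcal L(M)$ is computable from $M$. It has two properties.

1. If $\omega_m(\Gamma)\le\lambda^{-2}$, then every $v\in\mathcal L(M)$ has $\gamma_m\ge(\lambda/12-2)/4\ge n^{\delta_n}$. This follows from Lemmas 2 and 3.
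2. If $M$ halts and $\omega_1(\Gamma)\le\lambda^{-2}$, then $\mathcal L(M)$ contains a closable $v$. This follows from Proposition 2 and Lemmas 2 and 4.

If $M$ does not halt, then $\omega_\infty(\Gamma)\le\lambda^{-2}$ by Proposition 2.

Suppose that an algorithm as in (a) exists. By the two properties, $M$ does not halt if and only if $\omega_1(\Gamma)\le\lambda^{-2}$ and the algorithm accepts every member of $\mathcal L(M)$. The number $\omega_1(\Gamma)$ can be computed by listing deterministic strategies. The nonhalting machines would then be recursively enumerable, which is false.

Suppose that (b) fails for some $f$. Choose $k_0$ so that for $k\ge k_0$ no closable $v\in V_k$ has $\gamma_{f(n)}\ge n^{\delta_n}$. Since $\omega_1\le\omega_{f(n)}$, the two properties show that $M$ does not halt if and only if $\omega_{f(n)}(\Gamma)\le\lambda^{-2}$. This condition is a first-order statement about finitely many real variables, and so is decidable by Tarski's theorem. The halting problem would then be decidable. □

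Part (b) applies to cut generation. Consider any procedure that always terminates and selects finitely many valid LMIs from the problem data. Since $V_k$ is finite, the orders that it uses on $V_k$ are bounded by a computable function of $n$. Its Kronecker product constraints, together with $X\succeq xx^T$ and all RLT constraints, therefore leave a gap of at least $n^{\delta_n}$ on infinitely many closable instances.

By Theorem 2, $\delta_n$ cannot be replaced by a constant larger than $1/2$. We do not know whether it can be replaced by some positive constant. Theorem 1 makes no claim about the two-trust-region subproblem studied in [1].

## 5 An example in fixed dimension

The instances in Theorem 1(b) are not given explicitly. In this section we give an explicit family that needs LMIs of unbounded order, without using Proposition 2. It is based on four projections whose sum is a multiple of the identity [9]. Such sums were used in [5, 10] to force quantum strategies to have large dimension. The additional point here is that neither $X\succeq xx^T$ nor the use of all variables in both LMIs lowers the order.

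Let $F$ be the $\ell_1$ unit ball in $\mathbb R^8$. Write $x=(w,y)\in\mathbb R^4\times\mathbb R^4$ and $g=1-\sum_i(w_i+y_i)$. For odd $p\ge3$ put $\alpha=2-2/p$, $\tau_{ii}=\alpha/4$, and $\tau_{ij}=\alpha(\alpha-1)/12$ for $i\ne j$. Define

$$v_p=g^2+\frac\alpha2\,g\sum_i(w_i+y_i)+4\sum_{i,j}\tau_{ij}w_iy_j.$$

**Theorem 3.** *The minimum of $v_p$ on $F$ is zero, and $z_m=0$ if and only if $m\ge p$.*

*Proof.* Let $D$ be the diagonal matrix of order $p$ with entries $d_{2j+1}=4j/p$ and $d_{2j}=2-4j/p$. Each of $D$ and $\alpha I-D$ consists of one zero entry and blocks $\operatorname{diag}(d,2-d)$ with $0\le d\le2$. Such a block is the sum of the projections onto the vectors $(\sqrt{d/2},\pm\sqrt{1-d/2})$. Hence there are orthogonal projections of order $p$ with $P_1+\dots+P_4=\alpha I$.

The LMIs $G=gI+2\sum_iw_iP_i$ and $H=gI+2\sum_iy_iP_i$ hold at the vertices of $F$ and so are valid. The average of $\frac1pG\bullet H$ over all permutations of the $P_i$ is $v_p$. Since $v_p$ vanishes at the eight standard unit vectors, $z_p=v_{\min}=0$.

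For the converse we first normalize cuts. Because $0$ is interior to $F$, every value of a valid LMI has range inside the range of its value at 0. Given valid $G,H$, put $B=H(0)^{1/2}$ and let $B^+$ be its pseudoinverse. Replace the pair by $BGB$ and $B^+HB^+$, and compress both to the range of $BG(0)B$. This preserves validity and $G\bullet H$. Unless $G\bullet H=0$, it gives $G(0)\succ0$ and $H(0)=I$.

For finite $m$, let $\mathcal C$ be the convex cone generated by squares of affine functions and by the functions $G\bullet H$ of order at most $m$. We may normalize the squares to have unit coefficient vectors, and the pairs to have $H(0)=I$ and $\operatorname{tr}G(0)=1$. The generators then form a compact set, and each has positive integral over $F$. Thus $\mathcal C$ is closed.

Suppose that $z_m=0$. If $v_p\notin\mathcal C$, some linear functional is nonnegative on $\mathcal C$ and negative at $v_p$. After adding a small multiple of evaluation at 0 and scaling, it takes the value 1 at the constant function 1. It then defines a point of $\mathcal K_m$ with negative objective, a contradiction. So $v_p\in\mathcal C$.

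Any square in a representation of $v_p$ vanishes at the eight unit vectors. It is therefore a multiple of $g^2$, which is a cut of order one. Hence $v_p=G\bullet H$ for block diagonal LMIs with blocks of order at most $m$, which we write as

$$G=gG_0+2\sum_i(w_iA_i+y_iA_i'),\qquad H=gI+2\sum_i(w_iB_i+y_iB_i'),\qquad G_0\succ0.$$

Validity at the vertices gives $0\preceq A_i,A_i'\preceq G_0$ and $0\preceq B_i,B_i'\preceq I$. Comparing coefficients of the quadratic monomials in $g,w,y$ gives $\operatorname{tr}G_0=1$ and

$$\begin{gathered}A_i\bullet B_j=A_i'\bullet B_j'=0,\qquad A_i\bullet B_j'+A_j'\bullet B_i=\tau_{ij},\\ \operatorname{tr}A_i+G_0\bullet B_i=\operatorname{tr}A_i'+G_0\bullet B_i'=\tau_{ii}.\end{gathered}$$

Subtracting the expressions for $\tau_{ii}$ yields

$$A_i\bullet(I-B_i')+(G_0-A_i')\bullet B_i=0,\qquad A_i'\bullet(I-B_i)+(G_0-A_i)\bullet B_i'=0.$$

Every term is nonnegative, and positive semidefinite matrices with zero inner product have zero product. Therefore

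$$A_i=A_iB_i'=G_0B_i',\qquad A_i'=A_i'B_i=G_0B_i,\qquad A_iB_j=A_i'B_j'=0.$$

Put $\Pi_i=B_i+B_i'$. Then $G_0\Pi_i=A_i+A_i'$ and $G_0\Pi_i\Pi_j=A_iB_j'+A_i'B_j$. Taking $j=i$ gives $G_0\Pi_i^2=G_0\Pi_i$, so each $\Pi_i$ is an orthogonal projection. Their sum $\Pi$ satisfies

$$G_0\bullet\Pi=\sum_i\tau_{ii}=\alpha,\qquad G_0\bullet\Pi^2=\sum_{i,j}\tau_{ij}=\alpha^2.$$

Thus $G_0\bullet(\Pi-\alpha I)^2=0$, and $\Pi=\alpha I$. Taking the trace of a block of order $d\le m$ shows that $\alpha d=2(p-1)d/p$ is an integer. Since $p$ is odd, $p$ divides $d$, and so $m\ge p$. □

## References

[1] K. M. Anstreicher. Kronecker product constraints for semidefinite optimization. Preprint, 2016. Published as: Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM J. Optim.*, 27:368–378, 2017.

[2] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.*, 69:429–441, 1995.

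[3] S. Burer and K. M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

[4] I. Dinur, D. Steurer, and T. Vidick. A parallel repetition theorem for entangled projection games. *Comput. Complexity*, 24:201–254, 2015.

[5] K. Dykema, V. I. Paulsen, and J. Prakash. Non-closure of the set of quantum correlations via graphs. *Comm. Math. Phys.*, 365:1125–1142, 2019.

[6] R. Hildebrand. An LMI description for the cone of Lorentz-positive maps II. *Linear Multilinear Algebra*, 59:719–731, 2011.

[7] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

[8] F. Kılınç-Karzan and S. Sun. On the strength of Burer's lifted convex relaxation to quadratic programming with ball constraints. arXiv:2407.14992, 2024.

[9] S. A. Kruglyak, V. I. Rabanovich, and Yu. S. Samoilenko. On sums of projections. *Funct. Anal. Appl.*, 36:182–195, 2002.

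[10] L. Mančinska, J. Prakash, and C. Schafhauser. Constant-sized robust self-tests for states and measurements of unbounded dimension. *Comm. Math. Phys.*, 405, 2024.

[11] H. Mousavi and T. Spirig. A quantum unique games conjecture. arXiv:2409.20028, 2024.

[12] G. Pisier. *Introduction to Operator Space Theory*. Cambridge University Press, 2003.

[13] H. D. Sherali and W. P. Adams. *A Reformulation-Linearization Technique for Solving Discrete and Continuous Nonconvex Problems*. Kluwer, 1999.

[14] J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. *Math. Program.*, 162:431–463, 2017.

[15] W. Slofstra. The set of quantum correlations is not closed. *Forum Math. Pi*, 7:e1, 2019.

[16] A. Taller and T. Vidick. Approximating the quantum value of an LCS game is RE-hard. arXiv:2507.22444, 2025.

[17] B. S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. *J. Soviet Math.*, 36:557–570, 1987.

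[18] V. J. Wright and M. Farkas. Invertible map between Bell nonlocal and contextuality scenarios. *Phys. Rev. Lett.*, 131:220202, 2023.
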